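\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\eps}{\varepsilon}

\title{Average-Path Policies and the Uniform Convergence of Sinkhorn's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn's algorithm matches prescribed row and column sums \emph{on average} after a number of iterations that is logarithmic in the size of the matrix. General guarantees for \emph{every} row and column have instead been polynomial in the dimension, or exponential in the projective diameter $D$ of the matrix. We show that neither dependence is needed. We view an iteration as a regularized Bellman update and follow the error of one coordinate backward in time along average-path policies. An entropy bound on this walk shows that the last increment of each potential is close to its time average. For a feasible $n\times n$ instance with polynomially bounded data, every row and column sum is then within a factor $e^{\pm\eps}$ of its target after $O(\eps^{-2}\log^3n)$ iterations. Without feasibility, every sum is within this factor of its limit after $O(\eps^{-2}\log^4n)$ iterations. For positive matrices, a domination bound and a tail estimate give $O(D^3/\eps)$ iterations for arbitrary marginals. Hence the marginal densities in entropic optimal transport converge uniformly, for every bounded cost, in a time polynomial in the inverse regularization. Lower bounds show that the feasible and positive rates are optimal up to two factors of the logarithm of the inverse smallest target.
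\end{abstract}

\section{Introduction}

Sinkhorn's algorithm alternately rescales the rows and the columns of a nonnegative matrix to match prescribed sums \citep{sinkhorn}. It is the standard solver for entropic optimal transport \citep{cuturi}. Its usual analysis tracks a relative entropy and bounds the total variation error of the marginals, with only a logarithmic dependence on the dimension \citep{awr,ck}.

This criterion weights each row by its mass, so it allows an $\eps$ fraction of the rows to be entirely wrong. That is inadequate when each row is a data point or an agent whose own constraint matters. Two general methods control the largest relative error. One makes the average error so small that no row can be wrong, which costs a power of the dimension. The other uses contraction in Hilbert's metric \citep{fl}, which for a cost $c$ and a regularization $\eta$ requires $e^{\Theta(\|c\|_\infty/\eta)}$ iterations. To our knowledge, the following question has remained open, even for $0/1$ matrices with uniform targets:
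\begin{center}
\textit{Does Sinkhorn's algorithm correct every row and column almost as quickly\\ as it corrects the average one?}
\end{center}

We show that it does. Our starting point comes from average-reward reinforcement learning. \citet{roger} write the difference of two regularized Bellman updates as a Markov kernel, obtained by averaging the greedy policies along a segment, and observe that this average retains any domination bound that those policies share. We apply their construction to consecutive Sinkhorn iterates. The results are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{A mixing lemma for matrix scaling.} The average-path policies define a walk along which the signed error is a martingale. This walk need not forget its starting point, but it can dissipate only a logarithmic amount of entropy. This suffices to compare the last iterate with the time average at each coordinate.
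\item \textbf{Uniform finite-time guarantees.} We bound the largest relative error of the unmodified algorithm for arbitrary, feasible and positive matrices. In the last two cases we give lower bounds that match up to logarithmic factors.
\item \textbf{Consequences for transport and graphs.} We obtain a polynomial uniform bound for entropic transport on arbitrary probability spaces, and a polylogarithmic-round distributed algorithm for local densities.
\end{itemize}

\section{Background on Matrix Scaling}
\label{sec:background}

\subsection{Sinkhorn Iterations as Regularized Bellman Updates}

Let $A$ be a nonnegative matrix with no zero row or column, normalized so that its entries sum to one. Its support is the edge set $E$ of a bipartite graph, and $a_{uv}=a_{vu}$ denotes the entry joining the vertices $u$ and $v$. Let $V_t$ be the set of rows for odd $t$ and the set of columns for even $t$. Each vertex has a target $m_v>0$, and the targets on each side sum to one. For a matrix $P$, we write $P(v)$ for its sum at the vertex $v$.

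For a vector $y$ on one side and a vertex $v$ on the other, define
\[
\mT(y)(v):=\log m_v-\log\sum_u a_{uv}e^{y(u)},
\qquad
\pi_y(u|v):=\frac{a_{uv}e^{y(u)}}{\sum_{u'}a_{u'v}e^{y(u')}}.
\]
The log-sum is a KL-regularized maximum of $y$ over the neighbors of $v$, and its gradient $\pi_y(\cdot|v)$ is the greedy policy. In particular, $\mT$ is non-expansive in $\|\cdot\|_\infty$. Sinkhorn's algorithm starts from $x_0=0$ on $V_0$ and computes, for $t\geq1$,
\begin{equation}
\label{eq:sinkhorn}
x_t:=\mT(x_{t-1}),\qquad \pi_t:=\pi_{x_{t-1}},\qquad
P_t(u,v):=a_{uv}e^{x_{t-1}(u)+x_t(v)}=m_v\pi_t(u|v)\quad(v\in V_t).
\end{equation}
An iteration costs $O(|E|)$ operations, and $P_t$ has the correct sums on $V_t$. The sums on the other side are determined by the \emph{increments} $\delta_t:=x_t-x_{t-2}$:
\begin{equation}
\label{eq:marginal}
P_t(v)=m_ve^{-\delta_{t+1}(v)},\qquad v\in V_{t+1}.
\end{equation}

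\subsection{Limiting Marginals}

The targets may be unattainable on the support $E$. The limit of the algorithm is then described by the following known structure \citep{gr,aas,hhs}, which we rederive in Appendix~\ref{app:background}.

\begin{lemma}[Limiting drift]
\label{lem:limit}
There is a function $d$ on the vertices such that $d(u)+d(v)\leq0$ on $E$ and, for each side, some nonnegative matrix supported on $\{uv\in E:d(u)+d(v)=0\}$ has sums $m$ on that side and $me^{-d}$ on the other. If the targets are attainable on $E$, we can and do take $d=0$.
\end{lemma}

We measure accuracy by the \emph{uniform relative error}
\[
e_t:=\max_{v\in V_{t+1}}\left|\log\frac{P_t(v)}{m_ve^{-d(v)}}\right|=\|\delta_{t+1}-d\|_\infty .
\]
When $d=0$, the bound $e_t\leq\eps$ says that every row and column sum of $P_t$ is within a factor $e^{\pm\eps}$ of its target.

\section{Mixing Properties of Sinkhorn's Algorithm}
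\label{sec:mixing}

This section states the three estimates on which our upper bounds rest. Their proofs are in Appendix~\ref{app:mixing}.

\subsection{Instance parameters and assumptions}

\begin{definition}[Instance parameters]
The \emph{mass range} $\Lambda$, the \emph{weight range} $W$ and the \emph{projective diameter} $D$ are
\[
\Lambda:=\max\Big\{1,\log\frac1{\min_v m_v}\Big\},\quad
W:=\max\Big\{\Lambda,\log\frac1{\min_{uv\in E}a_{uv}}\Big\},\quad
D:=\max\Big\{1,\max\log\frac{a_{uv}a_{u'v'}}{a_{uv'}a_{u'v}}\Big\},
\]
where the last maximum is over rows $u,u'$ and columns $v,v'$, and $D:=\infty$ if $A$ has a zero entry. We also set $L:=\min\{\Lambda,3D\}$.
\end{definition}

If the targets and the nonzero entries of an $n\times n$ instance are at least $n^{-O(1)}$, then $\Lambda$ and $W$ are $O(\log n)$. Some of our results use the following condition, which holds for every positive matrix and is necessary for the marginals to approach their targets.

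\begin{assumption}[Feasibility]
\label{ass:feasible}
Some nonnegative matrix supported on $E$ has sums $m$ on both sides.
\end{assumption}

\subsection{The average-path policy}

Following \citet{roger}, we average the greedy policies along the segment from $x_{t-1}$ to $x_{t-3}$:
\[
\bar\pi_t:=\int_0^1\pi_{x_{t-1}-r\delta_{t-1}}\,\mathrm dr,\qquad t\geq3 .
\]

\begin{lemma}[Mixing properties of the average-path policy]
\label{lem:main}
For every instance, feasible or not:
\begin{enumerate}[label=(\roman*)]
\item \emph{Factorization}: for $t\geq3$ and $v\in V_t$,
\[
\delta_t(v)=-\langle\bar\pi_t(\cdot|v),\delta_{t-1}\rangle,
\qquad\text{and}\qquad
\|\delta_t\|_\infty\leq\min\{\|\delta_{t-1}\|_\infty,\Lambda\}.
\]
\item \emph{Domination}: for $t\geq4$, $\bar\pi_t(u|v)\leq e^Lm_u$. Moreover, for $t\geq3$,
\[
\KL\big(\bar\pi_t(\cdot|v)\,\|\,\pi_t(\cdot|v)\big)\leq\tfrac14\Var_{\bar\pi_t(\cdot|v)}(\delta_{t-1}).
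\]
\item \emph{Multi-step averaging}: let $s\geq2$, $N\geq1$, $t:=s+2N$ and $B:=\Lambda+\frac12\|\delta_s\|_\infty^2$. Then
\[
\Big\|\delta_t-\frac{x_t}N\Big\|_\infty\leq\frac{\|x_s\|_\infty+B}{N}+9W\sqrt{\frac BN}.
\]
\end{enumerate}
\end{lemma}

The identity in (i) is the factorization of \citet{roger}, and the first bound in (ii) follows their inheritance argument. They conclude with a Doeblin minorization. Here the minorization constant may be zero or exponentially small, and (iii) takes its place.

To explain (iii), start a walk at $v$ and run it backward in time with the kernels $\bar\pi_t,\bar\pi_{t-1},\dots$. By (i), the increments along the walk form a martingale up to an alternating sign. By (ii), the cost of using $\bar\pi$ in place of $\pi$ is at most the variance of that martingale. As a result, the walk dissipates at most $B$ units of entropy in total, and the law of the edge it crosses barely changes in a typical step. On such a step, the mean potential seen by the walk changes at the rate $\delta_t(v)$.

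\subsection{Growth of the potentials and decay of the excess}

Lemma~\ref{lem:main}.(iii) reduces the last increment to the time average, which the next lemma identifies.

\begin{lemma}[Growth of the potentials]
\label{lem:growth}
For every instance and every $t\geq1$,
\[
\big\|x_t-\tfrac t2d\big\|_\infty\leq\tfrac32\sqrt{W\Lambda t}+3W\leq5W\sqrt t .
\]
\end{lemma}

To obtain a linear dependence on $W$ and $D$, we also track the mass by which the marginals overshoot their targets. For $\lambda>0$, define the \emph{excess} and the \emph{travel radius}
\[
T_t(\lambda):=\sum_{v\in V_{t+1}}\big(P_t(v)-e^\lambda m_v\big)_+,
\qquad
R(\lambda):=\sup_{s\geq1,\ j\geq0}\big(\|x_{s+2j}-x_s\|_\infty-j\lambda\big).
\]

\begin{lemma}[Multi-step contraction of the excess]
\label{lem:tail}
Let Assumption~\ref{ass:feasible} hold, and let $s\geq2$, $N\geq1$ and $\lambda,g\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
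\item \emph{Radius}: $R(\lambda)\leq\min\{5W\Lambda/\lambda,\,D\}$.
\item \emph{Contraction}: $T_{s+2N}(\lambda+g)\leq\dfrac{3R(\lambda)}{gN}\,T_s(\lambda)$.
\item \emph{Uniform control}: $e_{s+2}\leq\lambda+e^L\max\{T_s(\lambda),T_{s+1}(\lambda)\}$.
\end{enumerate}
\end{lemma}

Item (iii) comes from the factorization and the domination bound. For positive matrices, it removes all dependence on the smallest target.

\section{Finite-Time Analysis}
\label{sec:results}

Throughout, $C$ denotes a universal constant. Appendix~\ref{app:results} contains the proofs.

\subsection{Arbitrary Matrices}

\begin{theorem}[Uniform convergence without feasibility]
\label{thm:general}
For every instance and every $t\geq5$,
\[
e_t\leq\frac{C\,W\Lambda}{\sqrt t}.
\]
\end{theorem}

The theorem uses no spectral gap, no density condition and no separation between the distinct values of $d$.

\subsection{Feasible Matrices}

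\begin{theorem}[Uniform convergence to the targets]
\label{thm:feasible}
Let Assumption~\ref{ass:feasible} hold and let $\eps\in(0,1]$. Every row and column sum of $P_t$ is within a factor $e^{\pm\eps}$ of its target whenever
\[
t\geq C\,\frac{W\Lambda}{\eps^2}\,\min\{W,\Lambda^2\}.
\]
\end{theorem}

For polynomially bounded data, this is $O(\eps^{-2}\log^3n)$ iterations and $O(|E|\eps^{-2}\log^3n)$ arithmetic operations.

\subsection{Positive Matrices}

\begin{theorem}[Uniform convergence for positive matrices]
\label{thm:positive}
Let $A$ be positive and let $\eps\in(0,1]$. Every row and column sum of $P_t$ is within a factor $e^{\pm\eps}$ of its target whenever
\[
t\geq C\,\frac D\eps\,\min\{\Lambda,D\}^2 .
\]
\end{theorem}

In particular, $O(D^3/\eps)$ iterations suffice for every dimension and all targets.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $\eps\in(0,1/40]$.
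\begin{enumerate}[label=(\roman*)]
\item For every integer $h\geq\log(2/\eps)$ and every $b\geq2h$, there is a feasible instance with $\Lambda\leq2h$ and $W\leq2b$ on which $e_t\leq\eps$ forces $t\geq bh/(200\eps^2)\geq W\Lambda/(800\eps^2)$.
\item For every $D\geq4\log(2/\eps)$, there is a positive $2\times2$ instance of projective diameter $D$ on which $e_t\leq\eps$ forces $t\geq D/(20\eps)$.
\end{enumerate}
\end{theorem}

In these ranges, Theorems~\ref{thm:feasible} and~\ref{thm:positive} are therefore tight up to a factor $O(\Lambda^2)$. Total variation error $\eps$ is reached in $O(W/\eps^2)$ iterations \citep{awr,ck}, so (i) also shows that the uniform criterion must cost at least one factor $\Lambda$ more in the worst case. Item (ii) is the familiar nearly diagonal example, included for completeness.

\section{Instances}
\label{sec:instances}

Both corollaries are proved in Appendix~\ref{app:instances}.

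\subsection{Entropic Optimal Transport}

\begin{corollary}[Bounded costs on arbitrary spaces]
\label{cor:ot}
Let $\mu$ and $\nu$ be probability measures, let $c$ be measurable with $0\leq c\leq\bar c$, and let $\eta>0$ and $\eps\in(0,1]$. Run Sinkhorn's algorithm from $e^{-c/\eta}\mu\otimes\nu$ with targets $\mu$ and $\nu$. For $t\geq C(1+\bar c/\eta)^3/\eps$, the densities of the two marginals of the $t$-th iterate with respect to $\mu$ and $\nu$ lie in $[e^{-\eps},e^\eps]$ almost everywhere.
\end{corollary}

For uniform measures on $n$ points, Theorem~\ref{thm:positive} also gives $O((1+\bar c/\eta)\eps^{-1}\log^2n)$ iterations.

\subsection{Local Densities in Graphs}

Let each edge of a simple graph divide one unit of weight between its endpoints, and call the total received by a vertex its \emph{load}. Suppose that every edge gives weight only to those of its endpoints whose load is smallest. The loads are then the \emph{local densities} of the graph \citep{dcs,chr}.

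\begin{corollary}[Distributed local densities]
\label{cor:density}
Consider a graph with $n$ vertices, none isolated, and let $\eps\in(0,1]$. Start from $y=0$. In each round, divide every edge $uv$ in the ratio $e^{y(u)}:e^{y(v)}$, and subtract from each $y(v)$ the logarithm of the load of $v$. After $O(\eps^{-2}\log^4n)$ rounds, every load is within a factor $e^{\pm\eps}$ of the local density. The same bound is achieved with messages of $O(\log(n/\eps))$ bits between neighbors.
\end{corollary}

For comparison, the deterministic small-message algorithm of \citet{chr} uses $\mathrm{poly}(\log n,1/\eps)\,2^{O(\sqrt{\log n})}$ rounds.

\section{Related Work}

\begin{table}[ht]
\centering\small
\caption{Iterations sufficient for $e_t\leq\eps$ on an $n\times n$ matrix with uniform targets, up to constants. The two bounds containing a power of $n$ were stated for the Euclidean error with unit targets, which controls the uniform error.}
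\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Paper & Assumptions & Iterations\\
\midrule
\textbf{Theorem~\ref{thm:general}} & none & $W^2\eps^{-2}\log^2n$\\
\midrule
\citet{ck} & feasible & $nW\eps^{-2}$\\
\textbf{Theorem~\ref{thm:feasible}} & feasible & $W\eps^{-2}\log n\cdot\min\{W,\log^2n\}$\\
\midrule
\citet{fl} & positive & $e^{D/2}\log(2D/\eps)$\\
\citet{kk} & positive & $\sqrt n\,W\eps^{-1}$\\
\textbf{Theorem~\ref{thm:positive}} & positive & $D\eps^{-1}\min\{\log n,D\}^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Averaged error criteria.}
\citet{awr}, \citet{dgk} and \citet{gn} bound the marginal error in total variation or relative entropy. \citet{wang} proves an $O(1/t)$ rate for a fixed feasible instance. This is compatible with Theorem~\ref{thm:lower}.(i), whose instance depends on $\eps$. For infeasible instances, \citet{hhs} identify Hall blockers after polynomially many iterations.

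\paragraph{Additional structure and other algorithms.}
Faster convergence is known under regularity conditions on the cost and the marginals \citep{cdv}, and under density conditions on the matrix \citep{hea}; see also \citet{heb}. We impose no such conditions. Second-order and flow-based methods solve matrix scaling to high accuracy, in almost-linear time for polynomially bounded data \citep{cmtv,cklpps}. Our results concern Sinkhorn's iteration itself.

\paragraph{Where the techniques come from.}
The average-path policy and its inheritance of domination bounds are taken from \citet{roger}, who do not consider matrix scaling. Testing a nonlinear evolution against the adjoint of its linearization is the method of \citet{evans}. The proof of Lemma~\ref{lem:growth} uses an entropic version of the backtracking strategy of \citet{pssw}. Lemma~\ref{lem:tail} uses the standard submodularity of the Sinkhorn dual, and we iterate it over increasing thresholds as in \citet{degiorgi}.

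\section{Discussion and Limitations}

A factor of at most $\Lambda^2$ separates our upper and lower bounds for feasible and for positive matrices. For arbitrary marginals, the optimal power of $D$ is therefore only located between one and three. For infeasible matrices, we do not know whether the quadratic dependence on $W$ is necessary. The guarantees concern the marginals and do not bound the distance between the potentials and an exact scaling. Finally, Hilbert-metric contraction remains the better bound once $\eps$ is exponentially small in $D$.

\paragraph{AI use statement}
This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

\begin{thebibliography}{99}\small
\bibitem[Aas(2014)]{aas} E.~Aas. Limit points of the iterative scaling procedure. \emph{Annals of Operations Research}, 2014.
\bibitem[Altschuler et~al.(2017)]{awr} J.~Altschuler, J.~Niles-Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NeurIPS}, 2017.
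\bibitem[Chakrabarty and Khanna(2021)]{ck} D.~Chakrabarty and S.~Khanna. Better and simpler error analysis of the Sinkhorn--Knopp algorithm for matrix scaling. \emph{Mathematical Programming}, 2021.
\bibitem[Chen et~al.(2022)]{cklpps} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.
\bibitem[Chizat et~al.(2024)]{cdv} L.~Chizat, A.~Delalande, and T.~Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv preprint, 2024.
\bibitem[Christiansen et~al.(2025)]{chr} A.~B. Christiansen, I.~van~der Hoog, and E.~Rotenberg. Local density and its distributed approximation. In \emph{STACS}, 2025.
\bibitem[Cohen et~al.(2017)]{cmtv} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In \emph{FOCS}, 2017.
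\bibitem[Cuturi(2013)]{cuturi} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.
\bibitem[Danisch et~al.(2017)]{dcs} M.~Danisch, T.-H.~H. Chan, and M.~Sozio. Large scale density-friendly graph decomposition via convex programming. In \emph{WWW}, 2017.
\bibitem[De~Giorgi(1957)]{degiorgi} E.~De~Giorgi. Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari. \emph{Mem. Accad. Sci. Torino}, 1957.
\bibitem[Dvurechensky et~al.(2018)]{dgk} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In \emph{ICML}, 2018.
\bibitem[Evans(2010)]{evans} L.~C. Evans. Adjoint and compensated compactness methods for Hamilton--Jacobi PDE. \emph{Archive for Rational Mechanics and Analysis}, 2010.
\bibitem[Franklin and Lorenz(1989)]{fl} J.~Franklin and J.~Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra and its Applications}, 1989.
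\bibitem[Ghosal and Nutz(2022)]{gn} P.~Ghosal and M.~Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv preprint, 2022.
\bibitem[Gietl and Reffel(2013)]{gr} C.~Gietl and F.~P. Reffel. Accumulation points of the iterative proportional fitting procedure. \emph{Metrika}, 2013.
\bibitem[Hayashi et~al.(2024)]{hhs} K.~Hayashi, H.~Hirai, and K.~Sakabe. Finding Hall blockers by matrix scaling. \emph{Mathematics of Operations Research}, 2024.
\bibitem[He(2026a)]{hea} K.~He. Dimension-free Sinkhorn for optimal transport: Bypassing extremal costs. arXiv:2604.03787, 2026.
\bibitem[He(2026b)]{heb} K.~He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.
\bibitem[Kalantari and Khachiyan(1993)]{kk} B.~Kalantari and L.~Khachiyan. On the rate of convergence of deterministic and randomized RAS matrix scaling algorithms. \emph{Operations Research Letters}, 1993.
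\bibitem[Peres et~al.(2009)]{pssw} Y.~Peres, O.~Schramm, S.~Sheffield, and D.~B. Wilson. Tug-of-war and the infinity Laplacian. \emph{Journal of the American Mathematical Society}, 2009.
\bibitem[Roger et~al.(2026)]{roger} J.~Roger, S.~Bodmer, J.~Qian, and B.~Riviere. Mixing regularization for average-reward $Q$-learning and $Q$-planning. arXiv:2610.14988, 2026.
\bibitem[Sinkhorn(1967)]{sinkhorn} R.~Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 1967.
\bibitem[Wang(2026)]{wang} G.~Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.
\end{thebibliography}

\appendix

\section{Mathematical Background}

We write $\|y\|_\spn:=\max y-\min y$. For a distribution $\rho$ on one side and a distribution $\gamma$ on $E$, let
\[
K(\rho):=\KL(\rho\|m)\in[0,\Lambda],\qquad J(\gamma):=\KL(\gamma\|A)\in[0,W].
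\]
For a policy $\pi$, let $\rho\otimes\pi$ be the distribution $\rho(v)\pi(u|v)$ on $E$. We use the Hellinger distance $H(\gamma,\gamma'):=\|\sqrt\gamma-\sqrt{\gamma'}\|_2$ and the standard inequality $H(\gamma,\gamma')^2\leq\KL(\gamma\|\gamma')$.

\begin{lemma}[Two properties of $J$]
\label{lem:J}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $t\geq1$ and $\gamma$ has marginals $\rho$ on $V_t$ and $\rho'$ on $V_{t-1}$, then
\begin{equation}
\label{eq:identity}
\langle\rho,x_t\rangle+\langle\rho',x_{t-1}\rangle=J(\gamma)-K(\rho)-\KL(\gamma\|\rho\otimes\pi_t).
\end{equation}
\item For all distributions $\gamma,\gamma'$ on $E$, $|J(\gamma)-J(\gamma')|\leq6W\,H(\gamma,\gamma')$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)}. Compute $\KL(\gamma\|P_t)$ from the two expressions for $P_t$ in~\eqref{eq:sinkhorn}. The first gives $J(\gamma)-\langle\rho,x_t\rangle-\langle\rho',x_{t-1}\rangle$. The second gives $K(\rho)+\KL(\gamma\|\rho\otimes\pi_t)$ by the chain rule.

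\emph{(ii)}. The function $f\mapsto\sum_ef_e^2\log(f_e^2/a_e)$ is continuously differentiable, with partial derivatives $2f_e\log(f_e^2/a_e)+2f_e$. On the segment from $\sqrt\gamma$ to $\sqrt{\gamma'}$, we have $f\geq0$ and $\|f\|_2\leq1$. If $f_e^2\geq a_e$, then $|f_e\log(f_e^2/a_e)|\leq Wf_e$. Otherwise this quantity is at most $\sqrt{a_e}$, because $2r\log(1/r)\leq1$ on $[0,1]$. Since $\sum_ea_e=1$, the gradient has Euclidean norm at most $2(W+1)+2\leq6W$.
\end{proof}

\section{Proofs for Section~\ref{sec:background}}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Among the nonnegative matrices supported on $E$ with row sums $m$, let $P$ minimize $\KL(p\|m)$, where $p$ is its vector of column sums. If $P(u,v)>0$, then $v$ minimizes $p_v/m_v$ among the neighbors of the row $u$. Indeed, moving a little mass to a neighbor with a smaller ratio would decrease the objective. Every column is adjacent to a row, so this also shows that $p>0$.

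Set $d(v):=\log(m_v/p_v)$ on the columns and $d(u):=-\max_{v:\,uv\in E}d(v)$ on the rows. Then $d(u)+d(v)\leq0$ on $E$, with equality on the support of $P$. The matrix $P$ has row sums $m$ and column sums $me^{-d}$. The matrix $P(u,v)e^{d(v)}=P(u,v)e^{-d(u)}$ has column sums $m$ and row sums $me^{-d}$. If the targets are attainable, then $p=m$ and $d=0$.
\end{proof}

We record two consequences. Every vertex $v$ has a neighbor $u$ with $d(u)=-d(v)$. Since $m_ve^{-d(v)}\leq1$ gives $d\geq-\Lambda$ everywhere, it follows that $\|d\|_\infty\leq\Lambda$.

\section{Proofs for Section~\ref{sec:mixing}}
\label{app:mixing}

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
Write $\pi^r:=\pi_{x_{t-1}-r\delta_{t-1}}(\cdot|v)$, so that $\pi^0=\pi_t(\cdot|v)$.

\emph{(i)}. We have $\delta_t=\mT(x_{t-1})-\mT(x_{t-3})$, and the gradient of $y\mapsto\mT(y)(v)$ is $-\pi_y(\cdot|v)$. Integrating along the segment gives the identity, and hence $\|\delta_t\|_\infty\leq\|\delta_{t-1}\|_\infty$. Each $P_k$ has total mass one, so~\eqref{eq:marginal} gives $\delta_k\geq-\Lambda$ for all $k\geq2$. The identity then gives $\delta_t\leq\Lambda$ for $t\geq3$.

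\emph{(ii)}. The bound $\bar\pi_t(u|v)\leq1\leq e^\Lambda m_u$ always holds. Suppose now that $A$ is positive. For any $y$, the ratio $\sum_ua_{uv'}e^{y(u)}/\sum_ua_{uv}e^{y(u)}$ lies between the smallest and the largest value of $a_{uv'}/a_{uv}$. These two values differ by a factor of at most $e^D$. Hence, for all $y,y'$,
\begin{equation}
\label{eq:diameter}
\|\mT(y)-\mT(y')\|_\spn\leq D,\qquad \pi_y(u|v)\leq e^D\pi_y(u|v').
\end{equation}
For $k\geq3$, the first inequality gives $\|\delta_k\|_\spn\leq D$. Since $\sum_vm_ve^{-\delta_k(v)}=1$, we have $\min\delta_k\leq0\leq\max\delta_k$, and so $\|\delta_k\|_\infty\leq D$. Averaging the second inequality over $v'\sim m$ gives $\pi_t(u|v)\leq e^DP_t(u)\leq e^{2D}m_u$. For $t\geq4$, every policy on the segment therefore satisfies
\[
\pi^r(u)\leq e^{\|\delta_{t-1}\|_\spn}\pi^0(u)\leq e^{3D}m_u,
\]
and so does their average.

For the second claim, let $\psi(r):=\log\langle\pi^0,e^{-r\delta_{t-1}}\rangle$. Then $\psi''(r)=\Var_{\pi^r}(\delta_{t-1})$ and $\KL(\pi^r\|\pi^0)=r\psi'(r)-\psi(r)=\int_0^r\sigma\psi''(\sigma)\,\mathrm d\sigma$. Relative entropy is convex and the variance is concave in the distribution, so
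\[
\KL\big(\bar\pi_t(\cdot|v)\|\pi^0\big)\leq\int_0^1\sigma(1-\sigma)\Var_{\pi^\sigma}(\delta_{t-1})\,\mathrm d\sigma\leq\tfrac14\Var_{\bar\pi_t(\cdot|v)}(\delta_{t-1}).
\]

\emph{(iii)}. Fix $v\in V_t$. Let $Z_t:=v$, and draw $Z_{k-1}\sim\bar\pi_k(\cdot|Z_k)$ for $k=t,\dots,s+1$. Let $\rho_k$ be the law of $Z_k$, and let $\gamma_k:=\rho_k\otimes\bar\pi_k$ be the law of the edge $\{Z_k,Z_{k-1}\}$. Write $K_k:=K(\rho_k)$, $J_k:=J(\gamma_k)$, $X_k:=\langle\rho_k,x_k\rangle$ and
\[
\alpha_k:=\KL(\gamma_k\|\rho_k\otimes\pi_k),\qquad
\beta_k:=\KL(\gamma_k\|\rho_{k-1}\otimes\pi_{k-1}).
\]

\emph{The martingale.} By (i), $Y_k:=(-1)^{t-k}\delta_k(Z_k)$ is a martingale as $k$ decreases. Its mean is constant, and its expected conditional variances sum to at most $\bE Y_s^2$. Together with (ii), this gives
\begin{equation}
\label{eq:martingale}
\langle\rho_k,\delta_k\rangle=(-1)^{t-k}\delta_t(v),\qquad \sum_{k=s+1}^t\alpha_k\leq\tfrac14\|\delta_s\|_\infty^2 .
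\end{equation}

\emph{The entropy bound.} Apply~\eqref{eq:identity} to $\gamma_k$, once at time $k$ and once at time $k-1$:
\begin{align}
X_k+X_{k-1}&=J_k-K_k-\alpha_k,\label{eq:first}\\
X_{k-1}+\langle\rho_k,x_{k-2}\rangle&=J_k-K_{k-1}-\beta_k.\notag
\end{align}
Subtracting and using~\eqref{eq:martingale}, we obtain
\begin{equation}
\label{eq:balance}
(-1)^{t-k}\delta_t(v)=K_{k-1}-K_k+\beta_k-\alpha_k .
\end{equation}
The left-hand sides cancel when summed over the $2N$ indices $k=s+1,\dots,t$. Thus $\sum_k\beta_k=K_t-K_s+\sum_k\alpha_k$, and
\begin{equation}
\label{eq:budget}
\sum_{k=s+1}^t(\alpha_k+\beta_k)\leq\Lambda+\tfrac12\|\delta_s\|_\infty^2=B .
\end{equation}

\emph{Telescoping the potential.} Let $k\in\{s+2,s+4,\dots,t\}$. Subtract~\eqref{eq:first} at $k-1$ from~\eqref{eq:first} at $k$, and use~\eqref{eq:balance}:
\[
X_k-X_{k-2}=\delta_t(v)+(J_k-J_{k-1})-\beta_k+\alpha_{k-1}.
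\]
The triangle inequality through $\rho_{k-1}\otimes\pi_{k-1}$ gives $H(\gamma_k,\gamma_{k-1})\leq\sqrt{\beta_k}+\sqrt{\alpha_{k-1}}$. We now sum over these $N$ values of $k$. Lemma~\ref{lem:J}.(ii), the Cauchy--Schwarz inequality and~\eqref{eq:budget} yield
\[
|X_t-X_s-N\delta_t(v)|\leq6W\sqrt{2NB}+B .
\]
The claim follows because $X_t=x_t(v)$, $|X_s|\leq\|x_s\|_\infty$ and $6\sqrt2\leq9$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
Fix $\theta\in(0,1]$. We show by induction that, for all $t\geq0$ and all distributions $\rho$ on $V_t$, with $j:=\lfloor t/2\rfloor$,
\begin{equation}
\label{eq:induction}
\langle\rho,x_t\rangle\geq j\langle\rho,d\rangle-\frac{K(\rho)}\theta-j\theta W-\Lambda .
\end{equation}
This holds for $t\in\{0,1\}$, since $x_0=0$ and $x_1(v)\geq\log m_v\geq-\Lambda$.

Let $t\geq2$ and $\gamma:=\rho\otimes\pi_t$, and let $\rho'$ be the marginal of $\gamma$ on $V_{t-1}$. Let $\gamma'$ be any distribution on $E$ with the same marginal $\rho'$, and call its other marginal $\rho''$. Applying~\eqref{eq:identity} to $\gamma$ at time $t$ and to $\gamma'$ at time $t-1$ gives
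\begin{equation}
\label{eq:twostep}
\langle\rho,x_t\rangle\geq K(\rho')-K(\rho)+J(\gamma)-J(\gamma')+\langle\rho'',x_{t-2}\rangle .
\end{equation}

We use two choices of $\gamma'$. The first is to backtrack, $\gamma'=\gamma$, which returns to $\rho$ and cancels the $J$ terms. The second is $\gamma'(u,v)=\rho'(u)P^*(u,v)/m_u$, where $P^*$ is the matrix of Lemma~\ref{lem:limit} with sums $m$ on $V_{t-1}$. From now on $\rho''$ refers to the second choice, for which
\[
J(\gamma)-J(\gamma')\geq-W,\qquad
\langle\rho'',d\rangle=-\langle\rho',d\rangle\geq\langle\rho,d\rangle,\qquad
K(\rho'')+\langle\rho'',d\rangle\leq K(\rho').
\]
The middle relation holds because $d(u)+d(v)$ vanishes on the support of $\gamma'$ and is nonpositive on that of $\gamma$. The last one is the data-processing inequality $\KL(\rho''\|me^{-d})\leq\KL(\rho'\|m)$.

Average the two instances of~\eqref{eq:twostep} with weights $1-\theta$ and $\theta$, and apply~\eqref{eq:induction} at time $t-2$ to $\rho$ and to $\rho''$:
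\begin{align*}
\langle\rho,x_t\rangle
&\geq K(\rho')-K(\rho)+(j-1)\langle\rho,d\rangle-\frac{1-\theta}\theta K(\rho)-K(\rho'')-j\theta W-\Lambda\\
&\geq j\langle\rho,d\rangle-\frac{K(\rho)}\theta-j\theta W-\Lambda .
\end{align*}
This proves~\eqref{eq:induction}.

For $t\geq1$, take $\rho$ to be a point mass and $\theta:=\sqrt{\Lambda/(Wt)}\leq1$. Since $\|d\|_\infty\leq\Lambda$,
\[
x_t(v)\geq\tfrac t2d(v)-\tfrac32\sqrt{W\Lambda t}-\tfrac32\Lambda ,
\]
and this also holds at $t=0$. For the upper bound, choose a neighbor $u$ of $v$ with $d(u)=-d(v)$. From $P_t(u,v)\leq1$ we get
\[
x_t(v)\leq W-x_{t-1}(u)\leq\tfrac t2d(v)+\tfrac32\sqrt{W\Lambda t}+W+2\Lambda .
\]
Both stated inequalities follow from $\Lambda\leq W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
\emph{(i)}. Here $d=0$. Non-expansiveness and Lemma~\ref{lem:growth} give
\[
\|x_{s+2j}-x_s\|_\infty-j\lambda\leq\|x_{2j}\|_\infty-j\lambda\leq\tfrac32\sqrt{2W\Lambda j}-j\lambda+3W\leq\frac{9W\Lambda}{8\lambda}+3W\leq\frac{5W\Lambda}\lambda .
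\]
A positive matrix can be scaled exactly to any positive targets with equal totals \citep{sinkhorn}. In that case $\mT^2$ has a fixed point $x^*$ on $V_s$, and~\eqref{eq:diameter} gives $\|x_s-x^*\|_\spn\leq D$ for $s\geq1$. Adding a constant to $x^*$, we may assume that $\|x_s-x^*\|_\infty\leq D/2$. Non-expansiveness gives $\|x_{s+2j}-x^*\|_\infty\leq D/2$, and hence $R(\lambda)\leq D$.

\emph{(ii)}. Write $u$ for vertices of $V_s$ and $v$ for vertices of $V_{s+1}$.

\emph{The excess is monotone.} Let $t$ have the parity of $s$. The ratio $P_t/P_{t+1}$ depends only on $v$, and $P_{t+2}/P_{t+1}$ depends only on $u$. For any $\lambda'>0$, subadditivity of the positive part gives
\begin{align*}
T_t(\lambda')=\sum_{uv\in E}\big(P_t-e^{\lambda'}P_{t+1}\big)_+(u,v)
&\geq\sum_u\big(m_u-e^{\lambda'}P_{t+1}(u)\big)_+\\
&=\sum_{uv\in E}\big(P_{t+2}-e^{\lambda'}P_{t+1}\big)_+(u,v)\geq T_{t+2}(\lambda').
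\end{align*}

\emph{A tilted dual.} For a vector $z$ on all vertices, define
\[
F(z):=\sum_{uv\in E}a_{uv}e^{z_u-z_v}-\sum_um_uz_u+e^\lambda\sum_vm_vz_v .
\]
Each nonlinear term is a convex function of a difference of two coordinates. Thus $F$ is convex and submodular, meaning that $F(z\vee z')+F(z\wedge z')\leq F(z)+F(z')$.

Start from $z^0:=(x_s,-x_{s-1})$ and run $N$ rounds, each of which minimizes $F$ over the $v$-coordinates and then over the $u$-coordinates. By~\eqref{eq:sinkhorn}, the point after $j$ rounds is $(x_{s+2j}-j\lambda,\,-x_{s-1+2j}-j\lambda)$. Coordinates on the same side do not interact, so we may list the run as a sequence $z^0,z^1,\dots,z^I$ of exact single-coordinate minimizations. Let $G$ be the total decrease of $F$ over the steps that increase a coordinate.

\emph{Lower bound on $G$.} In round $j+1$, the coordinate $v$ moves by $\xi:=\log(p/q)$, where $p:=P_{s+2j}(v)$ and $q:=e^\lambda m_v$. This move decreases $F$ by $q(e^\xi-1-\xi)$. If $\xi\geq g$, then $\xi/(e^\xi-1)\leq1/(1+g/2)\leq1-g/3$, so the decrease is at least $\frac g3(p-q)\geq\frac g3(p-e^gq)$. Summing, and using the monotonicity of the excess,
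\[
G\geq\frac g3\sum_{j=0}^{N-1}T_{s+2j}(\lambda+g)\geq\frac{gN}3\,T_{s+2N}(\lambda+g).
\]

\emph{Upper bound on $G$.} Let $\hat z^i:=z^i\vee\dots\vee z^I$ and $\Psi_i:=F(z^i)-F(\hat z^i)$, so that $\Psi_I=0$. If $z^{i+1}\geq z^i$, then $\hat z^i=\hat z^{i+1}$, and so $\Psi_i-\Psi_{i+1}=F(z^i)-F(z^{i+1})$.

If $z^{i+1}\leq z^i$, then $\hat z^{i+1}\wedge z^i$ lies between $z^{i+1}$ and $z^i$. It therefore differs from $z^{i+1}$ only in the coordinate just minimized, so $F(\hat z^{i+1}\wedge z^i)\geq F(z^{i+1})$. Submodularity gives $F(\hat z^i)\leq F(\hat z^{i+1})+F(z^i)-F(z^{i+1})$, that is, $\Psi_i\geq\Psi_{i+1}$.

Summing the two cases yields $G\leq\Psi_0$. The $u$-derivatives of $F$ vanish at $z^0$, and $0\leq\hat z^0_v-z^0_v\leq R(\lambda)$ because $s-1\geq1$. By convexity,
\[
\Psi_0\leq-\langle\nabla F(z^0),\hat z^0-z^0\rangle=\sum_v\big(P_s(v)-e^\lambda m_v\big)(\hat z_v^0-z_v^0)\leq R(\lambda)\,T_s(\lambda).
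\]
Comparing the two bounds on $G$ proves (ii).

\emph{(iii)}. For $t\geq2$, items (i) and (ii) of Lemma~\ref{lem:main} give
\[
\max\delta_{t+2}\leq\lambda+e^L\sum_{v\in V_{t+1}}m_v\big(-\delta_{t+1}(v)-\lambda\big)_+\leq\lambda+e^LT_t(\lambda),
\]
where the last step uses~\eqref{eq:marginal} and $\xi_+\leq e^\lambda(e^\xi-1)_+$. The case $t=s+1$ bounds $\max\delta_{s+3}$. The case $t=s$ bounds $\max\delta_{s+2}$, which is at least $-\min\delta_{s+3}$ by the factorization. Since $e_{s+2}=\|\delta_{s+3}\|_\infty$, the claim follows.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}
\label{app:results}

Under Assumption~\ref{ass:feasible}, the sequence $(e_t)_{t\geq1}$ is non-increasing by Lemma~\ref{lem:main}.(i). For Theorems~\ref{thm:feasible} and~\ref{thm:positive}, it therefore suffices to reach accuracy $\eps$ once.

\subsection{Upper bounds from the average-path walk}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
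Let $k:=t+1\geq6$. Choose $s\in\{3,4\}$ with the parity of $k$, and set $N:=(k-s)/2\geq k/6$. Lemma~\ref{lem:main}.(i) gives $B\leq\frac32\Lambda^2$. Lemma~\ref{lem:growth} gives $\|x_s\|_\infty\leq12W$ and $\|x_k-Nd\|_\infty\leq5W\sqrt k+2W$. By Lemma~\ref{lem:main}.(iii),
\[
e_t=\|\delta_k-d\|_\infty\leq\frac{5W\sqrt k+14W+\frac32\Lambda^2}N+9W\Lambda\sqrt{\frac3{2N}} .
\]
Since $1\leq\Lambda\leq W$, the right-hand side is at most $CW\Lambda/\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}, bound $W^2\Lambda/\eps^2$]
Let $N:=\lceil2100\,W^2\Lambda/\eps^2\rceil$ and $s\in\{3,3+2N\}$. Then $s+2N\leq7N$ and $1\leq B\leq\frac32\Lambda^2\leq N$. Lemma~\ref{lem:main}.(iii) and Lemma~\ref{lem:growth} with $d=0$ give
\[
\|\delta_{s+2N}\|_\infty\leq\frac{10W\sqrt{7N}+B}N+9W\sqrt{\frac BN}\leq37W\sqrt{\frac BN}\leq\eps\sqrt{\frac{2B}{3\Lambda}} .
\]
With $s=3$, we obtain $\|\delta_{3+2N}\|_\infty\leq\sqrt\Lambda$. With $s=3+2N$, we then have $B\leq\frac32\Lambda$, and hence $\|\delta_{3+4N}\|_\infty\leq\eps$.
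\end{proof}

\subsection{Upper bounds from the excess}

\begin{proof}[Proof of Theorem~\ref{thm:positive} and of the bound $W\Lambda^3/\eps^2$ in Theorem~\ref{thm:feasible}]
Let $\zeta\in(0,1]$ and $s\geq2$, and suppose that $\zeta=1$ or $e_s\leq2\zeta$. We bound the number of further iterations needed to reach error $\zeta$.

For every $t$ and $\lambda>0$, we have $T_t(\lambda)\leq1-e^{-e_t}\leq\min\{1,e_t\}$. Hence $T_s(\zeta/4)$ and $T_{s+1}(\zeta/4)$ are at most $2\zeta$. Set
\[
k:=\lceil L\rceil+2,\qquad g:=\frac\zeta{2k},\qquad \bar R:=\min\Big\{\frac{20W\Lambda}\zeta,D\Big\},\qquad N:=\Big\lceil\frac{9\bar R}g\Big\rceil .
\]
Starting from each of the times $s$ and $s+1$, apply Lemma~\ref{lem:tail}.(ii) successively at the thresholds $\lambda=\zeta/4+ig$, for $0\leq i<k$. By Lemma~\ref{lem:tail}.(i), each application divides the excess by at least $3$. At the times $s+2kN$ and $s+2kN+1$, the excess at threshold $3\zeta/4$ is therefore at most $2\zeta3^{-k}\leq e^{-L}\zeta/4$. Lemma~\ref{lem:tail}.(iii) gives $e_{s+2kN+2}\leq\zeta$.

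This phase uses $O(L^2\bar R/\zeta)$ iterations. Start at $s=2$ and run phases with $\zeta=1,\frac12,\frac14,\dots$ until $\zeta\leq\eps$. Summing the geometric series, the total is both $O(L^2D/\eps)$ and $O(L^2W\Lambda/\eps^2)$. The claims follow from $L=\min\{\Lambda,3D\}$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We write $\mu$ and $\nu$ for the row and column targets. For $\eps\leq1/40$,
\begin{equation}
\label{eq:surplus}
(1+4\eps)e^{-\eps}-e^\eps\geq2\eps-5\eps^2\geq\eps .
\end{equation}

\emph{(i)}. Let $\ell:=\lfloor1/(8\eps)\rfloor\geq1/(10\eps)$, $r:=1+1/\ell$, $k:=\ell h$ and $n:=k+\ell$. Before normalization, $A$ is the $n\times n$ matrix with $1$ on the diagonal, $e^{-b}$ on the superdiagonal and $0$ elsewhere. The targets, also before normalization, are
\[
\nu_i:=r^{\min\{i,k\}},\qquad
\mu_i:=(1+4\eps)\nu_i\ \ (i\leq k),\qquad
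\mu_i:=\nu_i-\frac{4\eps}\ell\sum_{j\leq k}\nu_j\ \ (i>k).
\]
The two totals agree. Since $\sum_{j\leq i}r^j\leq(\ell+1)r^i$, we have $\mu_i/\nu_i\in[1-8\eps,1+4\eps]$.

The partial sums $f_i:=\sum_{j\leq i}(\mu_j-\nu_j)$ satisfy $0\leq f_i\leq4\eps(\ell+1)\nu_i\leq\nu_i$. As $\nu$ is non-decreasing, the matrix with entries $\nu_i-f_{i-1}$ at $(i,i)$ and $f_i$ at $(i,i+1)$ is nonnegative. It has the required sums, so the instance is feasible.

All targets are at least $1$, and each total is at most $(2\ell+1)e^h\leq e^{2h}$. Hence $\Lambda\leq2h$. Likewise $2n\leq e^{2h}$, so $W\leq b+2h\leq2b$. From here on the targets are normalized.

In $P_1$, each row puts a fraction at most $e^{-b}\leq\eps^2/4$ of its mass on the superdiagonal. Each column sum, divided by its target, therefore lies between $(1-8\eps)(1-\eps^2/4)$ and $(1+4\eps)(1+\eps^2/4)$. Thus $e_1\leq10\eps$. By Lemma~\ref{lem:main}.(i), every increment is at most $10\eps$ in absolute value. The column potential $y:=x_{2\lfloor t/2\rfloor}$ of $P_t$ then satisfies $\|y\|_\spn\leq10\eps t$.

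Suppose that $e_t\leq\eps$, and let $i\leq k$. The entry $P_t(i,i+1)$ is the sum of the first $i$ rows minus the sum of the first $i$ columns. By~\eqref{eq:surplus} it is at least $\eps\nu_i$, whereas $P_t(i,i)\leq2\nu_i$. The ratio of these two entries is $e^{-b+y(i+1)-y(i)}$, so
\[
y(i+1)-y(i)\geq b-\log(2/\eps)\geq b/2 .
\]
Summing over $i\leq k$ gives $10\eps t\geq kb/2\geq bh/(20\eps)$.

\emph{(ii)}. Take diagonal entries $1$, off-diagonal entries $e^{-D/2}$, $\mu=(\frac12+2\eps,\frac12-2\eps)$ and $\nu=(\frac12,\frac12)$. The column sums of $P_1$ lie between $\mu_2$ and $\mu_1$, so $e_1\leq5\eps$. Each later iteration multiplies an entry by at most $e^{5\eps}$, and hence $P_t(1,2)\leq e^{-D/2+5\eps t}$.

The entry $P_t(1,2)$ is at least the first row sum minus the first column sum. If $e_t\leq\eps$, this difference is at least $\eps/2$ by~\eqref{eq:surplus}. Thus $5\eps t\geq D/2-\log(2/\eps)\geq D/4$.
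\end{proof}

\section{Proofs for Section~\ref{sec:instances}}
\label{app:instances}

\begin{proof}[Proof of Corollary~\ref{cor:ot}]
Relative to $\mu$ and $\nu$, the potentials are $\varphi_0=0$ and $\varphi_t=-\log\int e^{\varphi_{t-1}-c/\eta}$, where the integral is taken alternately against $\nu$ and $\mu$. The two marginal densities of the $t$-th iterate are $1$ and $e^{\varphi_{t-1}-\varphi_{t+1}}$.

Suppose first that $c$ is constant on the cells of a product of two finite partitions. After discarding null cells, the iteration is that of a positive matrix with $D\leq\max\{1,2\bar c/\eta\}$, and Theorem~\ref{thm:positive} applies.

A general $c$ is a limit in $L^1(\mu\otimes\nu)$ of such costs with values in $[0,\bar c]$. For fixed $t$, their potentials are bounded by $t\bar c/\eta$ and, by induction on $t$, converge in $L^1$ to those of $c$. The almost-everywhere bound passes to the limit.
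\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Let $A$ be the normalized incidence matrix, with one row per edge and one column per vertex, and take uniform targets. Then $W$ and $\Lambda$ are $O(\log n)$. One round applies $\mT^2$ to $y$, up to an additive constant that does not affect the loads. The loads are the column sums of $P_t$ for odd $t$, multiplied by the number of edges.

In the matrix of Lemma~\ref{lem:limit} with exact row sums, each edge gives weight only to its endpoints of largest $d$, that is, of smallest load. Its loads are therefore the local densities, and Theorem~\ref{thm:general} gives the number of rounds.

For the message size, take the number $k$ of rounds needed for accuracy $\eps/2$. After each round, round $y$ to the nearest multiple of $\eps/(2k)$. By non-expansiveness, the accumulated error in $y$ is at most $\eps/4$, which changes each load by a factor of at most $e^{\eps/2}$. Finally, $\|y\|_\infty=O(k\log n)$, so each value fits in $O(\log(n/\eps))$ bits.
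\end{proof}

\end{document}
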